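# NEWTON'S METHOD AND THE INVERSE FUNCTION THEOREM FOR GAUSSIAN SYSTEMS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We consider $N$ analytic equations in $N$ real unknowns. Their value and derivative at the starting point are prescribed, the derivative has bounded condition number, and the higher terms are independent, rotation invariant Gaussian polynomials. We build a majorizing function from the mean squares of these terms and prove that, as $N\to\infty$, the estimates of the majorant theory become equalities for squared norms. Below the critical value of the majorant, with high probability, the associated ball contains exactly one zero, and Newton's method and the Euler series converge to it. Above that value the ball contains no zero and, for polynomial systems, a Newton step of explicit index becomes unbounded. Below the critical value Newton's method is also optimal: for each fixed $n$, no algorithm using $n$ evaluations of the system and its derivative has a smaller limiting error.

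We study Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\qquad x_0=0. \tag{0.1}$$

In the theories of Kantorovich [2] and Smale [3], as sharpened and unified by Wang and Han [4] and Wang [1], the map $F$ is compared with a scalar function

$$h(t)=\beta-t+g(t). \tag{0.2}$$

The number $b=\max(t-g(t))$ then controls the domain of the inverse function, the convergence of (0.1), and the convergence of the Euler series. The resulting bounds are sharp because $h$ itself attains them. We ask what the true threshold and the true errors are for a typical large system, and whether another method can do better.

Fix a series $g(t)=\sum_{k\ge2}c_kt^k$, with $c_k\ge0$ and radius of convergence $R\le\infty$. Assume that $g'(r_0)=1$ for some $r_0\in(0,R)$, so that $b=r_0-g(r_0)$. On Euclidean $\mathbf R^N$ consider

$$F(x)=F(0)+Ax+\frac1{\|A^{-1}\|_{\rm F}}\sum_{k\ge2}\sqrt{c_k}\;\Gamma_k\,x^{\otimes k},\qquad \|x\|^2<R. \tag{0.3}$$

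Here $\|\cdot\|_{\rm F}$ is the Frobenius norm, and the entries of the $N\times N^k$ matrices $\Gamma_k$ are independent standard Gaussian variables. Each homogeneous part of degree at least two is therefore a Kostlan–Shub–Smale system [5]. The data $A$ and $F(0)$ are deterministic and arbitrary, subject to

$$\|A\|^2\|A^{-1}\|^2\le\kappa,\qquad \|A^{-1}F(0)\|^2=\beta>0. \tag{0.4}$$

These assumptions hold throughout, with $g,\kappa,\beta$ fixed and $N\to\infty$. Note that $\beta$ is the *square* of the length of the first step, and that $c_k$ is the mean square of $\|A^{-1}F^{(k)}(0)u^k/k!\|$ for any unit vector $u$.

Let $t_n$ be the Newton sequence of $h$ starting from $0$. For $\beta<b$, let $r_1$ be the smallest positive zero of $h$. We prove that in this case, with high probability, (0.1) converges to a zero $x^*$, and that for each $n$

$$\|x^*-x_n\|^2\to r_1-t_n,\quad \|x_{n+1}-x_n\|^2\to t_{n+1}-t_n,\quad \|A^{-1}F(x_n)\|^2\to h(t_n)$$

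in probability. The threshold $b$ is sharp in the senses stated in Theorems 3.1 and 4.1. For $\beta<b$, no algorithm with the same number of evaluations improves the first of these limits (Theorem 5.1). We do not decide convergence at $\beta=b$, and we make no claim for non-Gaussian coefficients.

The closest earlier model is that of Belga Fedeli, Fyodorov and Ipsen [6], in which the origin is itself a zero. They use the Kac–Rice formula to show that the other zeros keep away from it. Montanari and Subag [7], [8] analyze gradient and Hessian descent for random equations on the sphere. Deterministic limits are known for message passing and gradient span iterations [9], [10], [11], and optimality among first order methods is studied in [12]. Those iterations apply random matrices to vectors, whereas (0.1) inverts a random matrix at a point that depends on it. The main new tool, Proposition 2.1, controls this inverse.

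## 1. The majorizing function as a covariance

We write *whp* (with high probability) for an event of probability at least $1-e^{-cN}$, for some $c>0$ and all large $N$. We write $X\simeq Y$ if, for each $\varepsilon>0$, whp $\|X-Y\|\le\varepsilon$. Constants never depend on $N$. A vector that is defined only whp is set equal to $0$ otherwise. On complexified spaces, $\langle\cdot,\cdot\rangle$ is Hermitian and linear in the first variable.

Newton's method is unchanged if $F$ is replaced by

$$f(x)=A^{-1}F(x)=x-y-\Phi(x),\qquad y=-A^{-1}F(0),\qquad \Phi(x)=G\varphi(x). \tag{1.1}$$

Here $\varphi(x)=(\sqrt{c_k}\,x^{\otimes k})_{k\ge2}$ lies in the Hilbert space $H=\bigoplus_{k\ge 2}(\mathbf R^N)^{\otimes k}$. The matrix $G=(G_2,G_3,\dots)$ has independent columns of law $\mathcal N(0,\Sigma)$, where

$$\Sigma=\frac{A^{-1}A^{-T}}{\|A^{-1}\|_{\rm F}^2},\qquad \operatorname{tr}\Sigma=1,\qquad \kappa^{-1}I\le N\Sigma\le\kappa I.$$

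With $a=\langle x,x'\rangle$ we have

$$\begin{aligned}
\langle\varphi(x),\varphi(x')\rangle&=g(a),\\
\langle\varphi(x),\varphi'(x')w'\rangle&=g'(a)\langle x,w'\rangle,\\
\langle\varphi'(x)w,\varphi'(x')w'\rangle&=g'(a)\langle w,w'\rangle+g''(a)\langle w,x'\rangle\langle x,w'\rangle .
\end{aligned}\tag{1.2}$$

**Lemma 1.1.** *Almost surely $\Phi$ is holomorphic on $\{x\in\mathbf C^N:\|x\|^2<R\}$. For each $q<R$ there is a constant $C$ such that whp $\Phi,\Phi',\Phi''$ have norm at most $C$ throughout $\|x\|^2\le q$.*

*Proof.* Regard $G_k$ as a $(k+1)$-linear form on $\mathbf C^N$. Its norm is at most twice its maximum modulus on a $1/(2k+2)$-net of the unit sphere, and such a net exists with at most $(4k+5)^{2N}$ points. At fixed unit vectors its value is a centered Gaussian variable of mean square at most $\kappa/N$. Hence the multilinear norm exceeds $C_0k$ with probability at most

$$4(4k+5)^{2N(k+1)}\exp\bigl(-NC_0^2k^2/(16\kappa)\bigr)\le e^{-Nk},$$

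if $C_0$ is large. Sum over $k$, use the Borel–Cantelli lemma for the first assertion, and note that $\sum k^3\sqrt{c_k}\,q^{k/2}<\infty$. □

We apply $G$ only to linear combinations of values and derivatives of $\varphi$, so Lemma 1.1 gives convergence of all the series involved.

We use Gaussian conditioning as in Bolthausen [9]. For a fixed closed subspace $U\subset H$, the restrictions of $G$ to $U$ and $U^\perp$ are independent. Now let $\{0\}=U_0\subset U_1\subset\cdots$, where $U_j$ is determined by $G|_{U_{j-1}}$ and by auxiliary randomness independent of $G$. Applying the preceding fact at each stage, we see that, given this randomness and $G|_{U_j}$, the restriction of $G$ to $U_j^\perp$ has its original law.

A *program of length $l$* chooses queries $\xi_1,\dots,\xi_l\in H$ and receives the answers $G\xi_j$. Each query is a measurable function of the earlier answers and of auxiliary randomness. An *output* is a measurable function of all these data. A complex query counts as two real ones. We call $G$ *$\varepsilon$-isometric* on a subspace $U$ if

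$$|\langle G\xi,G\xi'\rangle-\langle\xi,\xi'\rangle|\le\varepsilon\|\xi\|\|\xi'\|,\qquad |\langle G\xi,y\rangle|\le\varepsilon\|\xi\|\qquad(\xi,\xi'\in U). \tag{1.3}$$

These inequalities then hold on the complexification of $U$ as well.

**Lemma 1.2.** *There is $c_0>0$, depending only on $\kappa$ and $\beta$, such that for $0<\varepsilon\le1$ and every program of length $l$, the map $G$ is $\varepsilon$-isometric on the span of the queries with probability at least $1-4\cdot9^le^{-c_0\varepsilon^2N}$.*

*Proof.* Orthonormalize the queries as they arrive. By conditioning, the images $Z_1,Z_2,\dots$ of the resulting vectors are independent with law $\mathcal N(0,\Sigma)$. If there are fewer than $l$ of them, add independent copies. It suffices to have

$$\Bigl|\,\bigl\|\textstyle\sum a_iZ_i\bigr\|^2-1\Bigr|\le\varepsilon,\qquad \bigl|\langle\textstyle\sum a_iZ_i,y\rangle\bigr|\le\varepsilon\qquad\text{for all unit }a\in\mathbf R^l. \tag{1.4}$$

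For fixed $a$, the sum has law $\mathcal N(0,\Sigma)$. Since $\operatorname{tr}\Sigma=1$ and $\|\Sigma\|\le\kappa/N$, Bernstein's inequality and the Gaussian tail bound give both inequalities with $\varepsilon/2$, except with probability $4e^{-c_0\varepsilon^2N}$. A $1/4$-net of at most $9^l$ points gives (1.4). □

It will be essential that $c_0$ does not depend on $l$.

A random vector $x$, real or complex and depending on $N$, is *accessible* if for each $\eta>0$ some program of length independent of $N$ has an output that is whp within $\eta$ of $x$. It is *bounded* if whp $\|x\|\le C$, and *interior* if whp $\|x\|^2\le q$ for some fixed $q<R$. Programs can be concatenated, so linear combinations of accessible vectors are accessible. So is any vector that can whp be approximated by accessible vectors to any prescribed accuracy.

**Lemma 1.3.** *Let $\xi,\xi'$ be linear combinations, with fixed coefficients, of vectors $\varphi(x)$ and $\varphi'(x)w$, where each $x$ is accessible and interior and each $w$ is accessible and bounded. Then $G\xi$ is accessible and bounded, and*

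$$\langle G\xi,G\xi'\rangle\simeq\langle\xi,\xi'\rangle,\qquad\langle G\xi,y\rangle\simeq0 .$$

*Proof.* Replace each $x$ and $w$ by an output within $\eta$, projected onto the appropriate ball. By Lemma 1.1 this changes $\xi,\xi',G\xi,G\xi'$ by $O(\eta)$ whp. Append the modified $\xi,\xi'$ to the program and apply Lemma 1.2. Since $\eta$ is arbitrary, the assertions follow. □

## 2. Invertibility of the derivative

In [1] the derivative is inverted by Banach's lemma, which requires $\|\Phi'(x)\|<1$. That is insufficient here. Even for $\Sigma=I/N$ and fixed $x$, the norm of $\Phi'(x)$ is asymptotically at least $2g'(\|x\|^2)^{1/2}$. We show instead that a fixed power of $\Phi'(x)$ is small. For matrices with independent, identically distributed entries such bounds are due to Bai and Yin [13], but our point $x$ depends on the matrix.

**Proposition 2.1.** *Let $q<r_0$ and $k\ge1$. There are $\delta>0$ and an integer $p$ with the following property. Let $z\in\mathbf C$ be fixed, with $|z|\le1$. Let $v_0,\dots,v_k$ be accessible vectors with $v_0=0$ or $v_0=v_1$, and put*

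$$\xi_i=\varphi(v_i)+\varphi'(v_i)(v_{i+1}-v_i).$$

*Suppose that whp*

$$\|v_i\|^2\le q\quad(0\le i\le k),\qquad \|v_{i+1}-zy-G\xi_i\|\le\delta\quad(0\le i<k). \tag{2.1}$$

*Then whp $\|\Phi'(v_k)^p\|\le\frac12$. Consequently, whp the Neumann series of $f'(v_k)^{-1}$ converges geometrically and $\|f'(v_k)^{-1}\|\le C$, with constants depending only on $q,k,g,\kappa,\beta$.*

*Proof.* We first suppose that the $v_i$ are outputs of a program, that they always lie in the ball $\|v\|^2\le q$, and that (2.1) holds whp with $2\delta$ in place of $\delta$. We prove the bound $\frac14$ in this case, with $\delta$ and $p$ independent of the length of the program. The general case then follows by approximation and Lemma 1.1.

Put $x=v_k$, $B=\Phi'(x)$ and $\lambda=g'(q)^{1/2}<1$. Let $u_0\in\mathbf R^N$ be a standard Gaussian vector independent of everything else, and let $u_j=B^ju_0$. Extend the program by the queries $\xi_i$ and $\varphi'(x)u_j$, $j<p$. This is possible because the answer to $\varphi'(x)u_j$ is $u_{j+1}$. Let $l$ be the total length.

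Suppose that (2.1) holds with $2\delta$ and that $G$ is $\delta$-isometric on the span of the queries. By (1.2), with $a=\langle v_i,x\rangle$,

$$\begin{aligned}
\langle\xi_i,\varphi'(x)u\rangle&=g'(a)\langle v_{i+1},u\rangle+g''(a)\langle v_{i+1}-v_i,x\rangle\langle v_i,u\rangle,\\
\|\varphi'(x)u\|&\le\lambda\|u\|+g''(q)^{1/2}|\langle x,u\rangle| .
\end{aligned}$$

For $i=0$ the term containing $g''(a)$ vanishes. Since $v_{i+1}=zy+G\xi_i+O(\delta)$, (1.3) gives

$$\begin{aligned}
|\langle v_1,u_{j+1}\rangle|&\le\lambda|\langle v_1,u_j\rangle|+C\delta\|u_j\|,\\
|\langle v_{i+1},u_{j+1}\rangle|&\le\lambda|\langle v_{i+1},u_j\rangle|+C|\langle v_i,u_j\rangle|+C\delta\|u_j\|\qquad(1\le i<k),\\
\|u_{j+1}\|&\le\lambda\|u_j\|+C|\langle v_k,u_j\rangle|+C\delta\|u_j\| .
\end{aligned}$$

At $\delta=0$, the nonnegative matrix of this system of $k+1$ inequalities is triangular with diagonal $\lambda$. Fix $\delta\in(0,1]$ so small that its spectral radius is less than some $\mu<1$. Then

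$$\|B^pu_0\|\le C_1\mu^p\|u_0\|, \tag{2.2}$$

where $C_1$ and $\mu$ do not depend on $p$ or $l$.

We now pass from one test vector to the operator norm. Take a top right singular vector of $B^p$ and normalize the larger of its real and imaginary parts. This gives a real unit vector $e$, independent of $u_0$, such that

$$\|B^pu_0\|\ge\tfrac12\|B^p\|\,|\langle e,u_0\rangle| .$$

For fixed $\theta\in(0,\frac12]$ and large $N$, the event $|\langle e,u_0\rangle|\ge\theta\|u_0\|$ has conditional probability at least $e^{-C\theta^2N}$, with $C$ absolute. Fix $\theta$ so that $C\theta^2\le c_0\delta^2/2$, and then fix $p$ so that $C_1\mu^p\le\theta/8$. On this event, (2.2) implies $\|B^p\|\le\frac14$. Lemma 1.2 therefore yields

$$\mathbb P\bigl(\text{(2.1) holds with }2\delta,\ \|B^p\|>\tfrac14\bigr)\,e^{-c_0\delta^2N/2}\le4\cdot9^le^{-c_0\delta^2N}.$$

Thus whp $\|B^p\|\le\frac14$. The last assertion follows from Lemma 1.1 and the identity $(I-B)^{-1}=(I+B+\dots+B^{p-1})(I-B^p)^{-1}$. □

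We shall use two cases. If $v_0=0$, the $v_i$ can be Newton iterates. If $k=1$ and $v_0=v_1$, then (2.1) says that $v_1$ approximately solves $x=zy+\Phi(x)$.

## 3. The domain of the inverse function

Put $\mathcal B=\{x\in\mathbf R^N:\|x\|^2\le r_0\}$. The minimum of $h$ on $[0,R)$ is $h(r_0)=\beta-b$. For $\beta<b$, the number $r_1$ is the only zero of $h$ in $[0,r_0]$, and $g'(r_1)<1$.

Near $z=0$, the equation

$$x=zy+\Phi(x),\qquad\text{that is,}\quad F(x)=(1-z)F(0), \tag{3.1}$$

has a unique holomorphic solution $x(z)=\sum_{n\ge1}a_nz^n$. The series $\sum a_n$ is the *Euler series* for a zero of $F$; see [1, §6]. Let $\tau(\sigma)=\sum\tau_n\sigma^n$ be the inverse of $t-g(t)$ near $0$.

**Theorem 3.1.**

(i) *If $\beta<b$, then whp $F$ has exactly one zero $x^*$ in $\mathcal B$, and the Euler series converges absolutely to it. Moreover, $\|x^*\|^2\simeq r_1$, and whp $\|f'(x^*)^{-1}\|\le C$.*

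(ii) *If $\beta>b$, then whp $F$ has no zero in $\mathcal B$. For every $K$, whp some term of the Euler series has norm greater than $K$.*

(iii) *For every $\beta$ and all fixed $i,j$, we have $\langle a_i,a_j\rangle\simeq\delta_{ij}\tau_j\beta^j$.*

We treat existence and separation in two propositions. They correspond to Propositions 1.3 and 1.4 of [1], and like them they use the simplified Newton iteration.

**Proposition 3.2.** *Let $\beta<b$. Whp $x(z)$ extends to a solution of (3.1) that is holomorphic for $|z|<1$ and continuous for $|z|\le1$, with $\|x(z)\|^2<r_0$ and $\|f'(x(z))^{-1}\|\le C$. The vector $x(1)$ is real and accessible. Uniformly for $|z|,|z'|\le1$,*

$$\langle x(z),x(z')\rangle\simeq\tau(\beta z\overline{z'}). \tag{3.2}$$

*Proof.* For $|\sigma|\le\beta$, the map $t\mapsto\sigma+g(t)$ is a contraction of the disc $|t|\le r_1$, with constant $g'(r_1)$. Its iterates $s_j(\sigma)$, starting from $s_0=0$, converge uniformly to $\tau(\sigma)$, and $\tau(\beta)=r_1$. Define

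$$w_0(z)=0,\qquad w_{j+1}(z)=zy+\Phi(w_j(z)). \tag{3.3}$$

We claim that each $w_j(z)$ is accessible and that

$$\langle w_i(z),w_j(z')\rangle\simeq s_{\min(i,j)}(\beta z\overline{z'})\quad\text{uniformly for }|z|,|z'|\le1. \tag{3.4}$$

Suppose this holds up to index $j$. By Lemma 1.1, whp $w_{j+1}$ is defined on the closed disc, holomorphic inside it, and Lipschitz with a constant independent of $N$. Lemma 1.3 and (1.2) give accessibility and (3.4) at fixed $z,z'$. A finite net gives uniformity. This proves the claim.

Fix $q\in(r_1,r_0)$. By (3.4), the residual $w_j-w_{j+1}$ of $w_j$ in (3.1) whp has norm at most $\varepsilon_j=2(\beta g'(r_1)^j)^{1/2}$ on the whole disc. For large $j$, apply Proposition 2.1 with $k=1$ and $v_0=v_1=w_j(z)$, at the points $z$ of a sufficiently fine finite net. We obtain whp $\|f'(w_j(z))^{-1}\|\le C$ for all $|z|\le1$, with $C$ independent of $j$. Enlarge $C$ so that whp $f'$ is $C$-Lipschitz on $\|x\|^2\le q$.

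Now take $j$ so large that $C^3\varepsilon_j\le\frac14$ and $\sqrt{r_1}+2C\varepsilon_j<\sqrt q$. By Kantorovich's theorem [2], the Newton iterates for (3.1) starting from $w_j(z)$ converge, uniformly in $z$, to a solution within $2C\varepsilon_j$ of $w_j(z)$. At this solution the inverse of $f'$ has norm at most $2C$. The solution is holomorphic in $z$, real for real $z$, and zero at $z=0$, so it extends $x(z)$. Since $j$ can be taken arbitrarily large, $x(1)$ is accessible and (3.2) follows from (3.4). □

In the next proposition $\beta$ is arbitrary. Let $w_0=0$, and let $w_{j+1}$ be the nearest point of $\mathcal B$ to $y+\Phi(w_j)$. For $\beta<b$ and fixed $j$, whp $w_j=w_j(1)$.

**Proposition 3.3.** *Fix $l$ and $\varepsilon>0$. Whp every zero $x\in\mathcal B$ of $f$ satisfies*

$$\bigl|\langle y+\Phi(x),y+\Phi(x')\rangle-\beta-g(\langle x,x'\rangle)\bigr|\le\varepsilon\qquad\text{for }x'\in\{x,w_0,\dots,w_l\}. \tag{3.5}$$

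*Proof.* Since $y\ne0$, Lemma 1.1 shows that whp there is no zero with $\|x\|^2<q_0$, for some fixed $q_0>0$. Let $\mathcal N$ be the number of zeros in $D=\{q_0\le\|x\|^2\le r_0\}$ that violate (3.5). Let $\chi(x,\Phi)$ be the indicator of a violation, let $p_\Sigma$ be the density of $\mathcal N(0,\Sigma)$, and put

$$q=\|x\|^2,\qquad Z(x)=(x-y)/\sqrt{g(q)} .$$

The weighted Kac–Rice formula [14, Theorem 6.4 and Proposition 6.5] gives

$$\mathbb E\,\mathcal N=\int_D\mathbb E\bigl[\,|\det f'(x)|\,\chi(x,\Phi)\bigm|\Phi(x)=x-y\bigr]\;g(q)^{-N/2}p_\Sigma(Z(x))\,dx. \tag{3.6}$$

The formula applies because $f$ is a smooth Gaussian field whose values are nondegenerate on the compact set $D$. The weight $\chi$ is the indicator of an open set, hence an increasing limit of bounded continuous weights.

*The determinant.* Choose an orthonormal basis with $e_1=x/\|x\|$. By (1.2), the columns $\Phi'(x)e_i$, $i\ge2$, are independent with law $\mathcal N(0,g'(q)\Sigma)$. They are also independent of $(\Phi(x),\Phi'(x)e_1)$. Write $\det f'(x)=\langle f'(x)e_1,\nu\rangle$, where the cofactor vector $\nu$ depends only on these $N-1$ columns.

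To bound $\nu$, let $B$ be $\Phi'(x)$ with its first column replaced by an independent $\mathcal N(0,\Sigma)$ vector. As in [15], expand $\det(I-B)$ in the principal minors $\det B_J$. Distinct minors are uncorrelated, since one of them is linear in a centered column that does not occur in the other. Since $g'(q)\le1$,

$$\mathbb E\det(I-B)^2\le\sum_J|J|!\,\det\Sigma_J\le\sum_{j=0}^N(\operatorname{tr}\Sigma)^j=N+1 .$$

On the other hand, $\mathbb E\det(I-B)^2\ge\mathbb E\langle\nu,\Sigma\nu\rangle$. Hence $\mathbb E\|\nu\|^2\le\kappa N(N+1)$. Under the conditioning in (3.6), $\Phi'(x)e_1$ is a combination, with bounded coefficients, of $Z(x)$ and an independent $\mathcal N(0,\Sigma)$ vector. It follows that

$$\mathbb E\bigl[(\det f'(x))^2\bigm|\Phi(x)=x-y\bigr]\le CN^2(1+\|Z(x)\|)^2. \tag{3.7}$$

*The weight.* Consider the program with queries $\varphi(x),\varphi(w_0),\dots,\varphi(w_l)$. In the notation of Lemma 1.2, the conditioning fixes $Z_1=Z(x)$, while $Z_2,\dots,Z_{l+2}$ remain independent with law $\mathcal N(0,\Sigma)$. Let $\pi_\eta(Z)$ be the probability that (1.4) fails with tolerance $\eta$, given $Z_1=Z$. For a sufficiently small fixed $\eta$, (1.4) with tolerance $2\eta$ implies (3.5). By (3.7) and the Cauchy–Schwarz inequality, the conditional expectation in (3.6) is at most

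$$CN(1+\|Z(x)\|)\,\pi_{2\eta}(Z(x))^{1/2}.$$

*The integral.* Divide $D$ into $O(N)$ shells, on each of which $\bar g/(1+1/N)\le g(q)\le\bar g$ for a constant $\bar g$. On such a shell substitute $Z=(x-y)/\sqrt{\bar g}$. Then $Z(x)=\lambda Z$ with $1\le\lambda\le1+1/N$. For large $N$ we therefore have

$$g(q)^{-N/2}p_\Sigma(Z(x))\,dx\le\sqrt e\;p_\Sigma(Z)\,dZ,\qquad\pi_{2\eta}(Z(x))\le\pi_\eta(Z).$$

Another application of the Cauchy–Schwarz inequality gives $\mathbb E\,\mathcal N\le CN^2(\mathbb E\,\pi_\eta(Z))^{1/2}$, where $Z$ has law $\mathcal N(0,\Sigma)$. This is exponentially small by the proof of Lemma 1.2. □

*Proof of Theorem 3.1.* At a zero we have $y+\Phi(x)=x$, so (3.5) with $x'=x$ says that $|h(\|x\|^2)|\le\varepsilon$. If $\beta>b$, the choice $\varepsilon<\beta-b$ excludes all zeros in $\mathcal B$.

Let $\beta<b$, and put $x^*=x(1)$. Since $|g'|\le1$ on $[-r_0,r_0]$, (3.5) shows that whp every zero $x\in\mathcal B$ satisfies

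$$|h(\|x\|^2)|\le\varepsilon,\qquad|\langle x,w_l\rangle-s_l(\beta)|\le l\varepsilon .$$

Also $\|w_l\|^2\simeq s_l(\beta)$, and $s_l(\beta)\to r_1$. Take $l$ large and then $\varepsilon$ small. Whp all zeros in $\mathcal B$ then lie within any prescribed distance of $w_l$, and hence of $x^*$. The bounds on $f'(x^*)^{-1}$ and $f''$ make $f$ injective on a ball of fixed radius about $x^*$. This proves uniqueness.

Apply Proposition 3.2 with $y$ replaced by $(1+\eta)y$, where $(1+\eta)^2\beta<b$. Whp the Euler series then converges absolutely to a zero in $\mathcal B$, which must be $x^*$. This proves (i).

For $\beta<b$, (iii) follows from (3.2) and Cauchy's formula. It extends to every $\beta$ because $a_n$ is homogeneous of degree $n$ in $y$. Finally, $\tau'(\sigma)=1/(1-g'(\tau(\sigma)))\to\infty$ as $\sigma\uparrow b$. So $\tau_n\beta^n$ is unbounded for $\beta>b$, and (iii) gives the rest of (ii). □

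*Remark.* The estimates do not depend on the direction of $y$. By Fubini's theorem, the image of $\mathcal B$ under $x-\Phi(x)$ whp covers all but an exponentially small fraction of any fixed sphere about $0$ of radius less than $\sqrt b$. It covers only an exponentially small fraction of any fixed sphere of larger radius. In this sense $\sqrt b$ replaces the radius $b$ of [1, Theorem 1.1].

## 4. Convergence of Newton's method

Let $t_0=0$, and let $t_{n+1}=t_n-h(t_n)/h'(t_n)$ as long as $t_n<r_0$. If $\beta\le b$, all $t_n$ are less than $r_0$ and we put $m=\infty$. For $\beta<b$ they increase to $r_1$. If $\beta>b$, each step is at least $\beta-b$, so there is a first index $m$ with $t_m\ge r_0$.

**Theorem 4.1.**

(i) *For each fixed $n<m$, the iterates $x_0,\dots,x_{n+1}$ are whp defined, and*

$$\langle x_i,x_j\rangle\simeq t_{\min(i,j)}\qquad(i,j\le n+1), \tag{4.1}$$

$$\|x_{n+1}-x_n\|^2\simeq t_{n+1}-t_n,\qquad\|A^{-1}F(x_n)\|^2\simeq h(t_n). \tag{4.2}$$

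(ii) *If $\beta<b$, then whp the whole sequence (0.1) is defined and converges quadratically to $x^*$. For each fixed $n$,*

$$\|x^*-x_n\|^2\simeq r_1-t_n. \tag{4.3}$$

(iii) *Let $\beta>b$. If $t_m<R$, as is always the case for polynomial $g$, then for every $K$, whp the equation $F'(x_m)d=-F(x_m)$ has no solution with $\|d\|\le K$. If $t_m>R$, then whp $x_m$ lies outside the domain of $F$.*

By (4.1), successive Newton steps are asymptotically orthogonal. Their squared lengths therefore add, whereas in the extremal scalar equation their lengths add. Part (iii) does not exclude a later return of the iterates.

For (iii) we need a lemma. Its proof uses Gordon's comparison theorem [16] in the following form [17]. Let the matrix $\Gamma$ and the vectors $\zeta,\zeta'$ have independent standard Gaussian entries. For compact ranges of $w$ and $u$, and continuous $\psi$,

$$\mathbb P\Bigl(\min_w\max_u\bigl[\langle u,\Gamma w\rangle+\psi(w,u)\bigr]<t\Bigr)\le2\,\mathbb P\Bigl(\min_w\max_u\bigl[\|w\|\langle\zeta,u\rangle+\|u\|\langle\zeta',w\rangle+\psi(w,u)\bigr]\le t\Bigr). \tag{4.4}$$

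**Lemma 4.2.** *For $K\ge1\ge\varepsilon_0>0$ there is $\delta>0$ with the following property. Let $G_0$ be an $N\times N$ matrix with independent $\mathcal N(0,\Sigma)$ columns. Let $\rho>0$ satisfy $1-\delta\le\rho^2\le K^2$, and let $E\subset\mathbf R^N$ be a deterministic subspace whose dimension has any fixed bound. Then whp, uniformly in $\rho$ and $E$, there are no $w\in\mathbf R^N$ and $e\in E$ with*

$$\|w\|\le K,\qquad\varepsilon_0\le\|e\|\le K,\qquad\|w-\rho G_0w-e\|\le\delta .$$

*Proof.* By a finite net, it suffices to treat one deterministic $e$, with $2\delta$ in place of $\delta$. Put $S=(N\Sigma)^{-1/2}$, so that $\sqrt N\,SG_0$ is a standard Gaussian matrix and $\|S\|\le\sqrt\kappa$. Apply (4.4) to $\|S(w-\rho G_0w-e)\|$, with $u$ ranging over the unit sphere. We must show that whp no $w$ with $s=\|w\|\le K$ satisfies

$$\|S(w-v)\|\le\rho\langle\zeta',w\rangle+3\sqrt\kappa\,\delta,\qquad v=e+\rho sS^{-1}\zeta, \tag{4.5}$$

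where now $\zeta,\zeta'$ are independent with law $\mathcal N(0,I/N)$.

Put $\varepsilon=\varepsilon_0^2/(2K^2(1+2\kappa K^2))$ and require $\delta\le\varepsilon/2$. Choose $\theta>0$ so that $M=S^2+\theta I$ satisfies

$$\rho^2N^{-1}\operatorname{tr}M^{-1}=1-\varepsilon .$$

The left side lies between $\rho^2/(1+\theta\kappa)$ and $\rho^2/\theta$. So $\theta$ exists, and $\varepsilon/(2\kappa)\le\theta\le2K^2$. With $\bar w=M^{-1}S^2v$, completing the square gives

$$\|S(w-v)\|^2+\theta s^2=\theta\langle v,M^{-1}S^2v\rangle+\langle w-\bar w,M(w-\bar w)\rangle. \tag{4.6}$$

Concentration of Gaussian linear and quadratic forms gives, uniformly for $s\le K$,

$$\langle\zeta',\bar w\rangle\simeq0,\qquad\rho^2\langle\zeta',M^{-1}\zeta'\rangle\simeq1-\varepsilon,$$

$$\langle v,M^{-1}S^2v\rangle\simeq\langle e,M^{-1}S^2e\rangle+(1-\varepsilon)s^2 .$$

Thus (4.5) and the Cauchy–Schwarz inequality imply, whp,

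$$\|S(w-v)\|^2\le\rho^2\langle\zeta',w-\bar w\rangle^2+O(\delta)\le\langle w-\bar w,M(w-\bar w)\rangle+O(\delta).$$

Substituting into (4.6), we get $\langle e,M^{-1}S^2e\rangle\le\varepsilon K^2+O(\delta/\theta)$. The left side is at least $\varepsilon_0^2/(1+2\kappa K^2)=2\varepsilon K^2$. This is impossible for small $\delta$. □

*Proof of Theorem 4.1.* (i) Put $\xi_i=\varphi(x_i)+\varphi'(x_i)(x_{i+1}-x_i)$ and $q_{ij}=\langle x_i,x_j\rangle$. Newton's equation is

$$x_{i+1}=y+G\xi_i, \tag{4.7}$$

and (1.2) gives the identity

$$\langle\xi_i,\xi_j\rangle=g(q_{ij})+g'(q_{ij})(q_{i+1,j+1}-q_{ij})+g''(q_{ij})(q_{i+1,j}-q_{ij})(q_{i,j+1}-q_{ij}). \tag{4.8}$$

Suppose that $n<m$, that $x_0,\dots,x_n$ are whp defined and accessible, and that (4.1) holds for $i,j\le n$. For $n\ge1$, Proposition 2.1 applies with $v_i=x_i$ and any $q\in(t_n,r_0)$. For $n=0$ we have $\Phi'(x_0)=0$. In both cases

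$$x_{n+1}=x_n-\sum_{j\ge0}\Phi'(x_n)^jf(x_n)$$

is whp defined and bounded. The partial sums are accessible by Lemma 1.3 and converge at a rate independent of $N$. So $x_{n+1}$ is accessible.

Lemma 1.3 and (4.7) give $q_{i+1,n+1}\simeq\beta+\langle\xi_i,\xi_n\rangle$ for $0\le i\le n$. We have $q_{0,n+1}=t_0$. If $q_{i,n+1}\simeq t_i$, the last term of (4.8) with $j=n$ is negligible, and we obtain

$$(1-g'(t_i))(q_{i+1,n+1}-t_i)\simeq h(t_i). \tag{4.9}$$

Hence $q_{i+1,n+1}\simeq t_{i+1}$. Taking $i=0,\dots,n$ in turn proves (4.1), and with it the first part of (4.2).

The second part is clear for $n=0$. For $n\ge1$ we have $f(x_n)=G(\xi_{n-1}-\varphi(x_n))$. By (1.2) and (4.1),

$$\|\xi_{n-1}\|^2\simeq\langle\xi_{n-1},\varphi(x_n)\rangle\simeq g(t_{n-1})+g'(t_{n-1})(t_n-t_{n-1})=t_n-\beta .$$

Lemma 1.3 now gives $\|f(x_n)\|^2\simeq g(t_n)-(t_n-\beta)=h(t_n)$.

(ii) The zero $x^*=y+G\varphi(x^*)$ is accessible. For $p_n=\langle x_n,x^*\rangle$, Lemma 1.3 and (1.2) give

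$$p_{n+1}\simeq\beta+g(p_n)+g'(p_n)(p_{n+1}-p_n).$$

Since $p_0=0$, induction gives $p_n\simeq t_n$, and (4.3) follows.

The bounds on $f'(x^*)^{-1}$ and $f''$ imply that whp, in a ball of fixed radius about $x^*$, Newton's step is defined and

$$\|x_{n+1}-x^*\|\le C\|x_n-x^*\|^2\le\tfrac12\|x_n-x^*\|. \tag{4.10}$$

By (4.3), an iterate of sufficiently large fixed index whp lies in this ball.

(iii) The case $t_m>R$ follows from (4.1). Let $t_m<R$. We shall choose a small $\varepsilon_0$ and then $\eta\le\varepsilon_0$. The implied constants below depend on neither.

Take outputs $\tilde x_0=0,\tilde x_1,\dots,\tilde x_m$ of a program, lying in the domain and whp within $\eta$ of the Newton iterates. Write $x=\tilde x_m$. Extend the program so that the span $U$ of its queries contains $\varphi(x)$ and the vectors $\tilde\xi_i$, $i<m$, formed from the $\tilde x_i$. Put

$$W=\mathbf Rx+\varphi'(x)^*U,$$

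and extend the program again so that the span becomes $U'=U+\varphi'(x)W$.

By (1.2), $\varphi'(x)$ maps $W^\perp$ into $U'^\perp$ and multiplies lengths there by $\rho=g'(\|x\|^2)^{1/2}$. Conditionally on the answers, we may therefore write $\Phi'(x)=\rho G_0$ on $W^\perp$, with $G_0$ as in Lemma 4.2. Since $t_m\ge r_0$, whp $\rho^2\ge1-O(\eta)$.

Suppose that the Newton equation at $x_m$ has a solution $d$ with $\|d\|\le K$. Write $d=a+w$ with $a\in W$ and $w\perp W$. Then

$$\|w-\rho G_0w-e\|=O(\eta),\qquad e=-f(x)-f'(x)a .$$

The vector $e$ is bounded. It lies in $\mathbf Rf(x)+f'(x)W$, a subspace of bounded dimension determined by the answers. For small $\eta$, Lemma 4.2, applied with a larger constant $K$, shows that whp this forces $\|e\|<\varepsilon_0$.

Put $\tilde x_{m+1}=x+a$ and $\tilde\xi_m=\varphi(x)+\varphi'(x)a\in U'$. These vectors satisfy (4.7) up to $O(\varepsilon_0)$, as do the earlier ones. Whp $G$ is $\eta$-isometric on all of $U'$, so the derivation of (4.9) applies to the $\tilde x_i$, with $n=m$ and errors $O(\varepsilon_0)$. The steps $i<m$ give $\langle\tilde x_m,\tilde x_{m+1}\rangle=t_m+O(\varepsilon_0)$. Hence $\|\tilde x_{m+1}\|^2-t_m=\|a\|^2+O(\varepsilon_0)$, and the step $i=m$ becomes

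$$(1-g'(t_m))\|a\|^2=h(t_m)+O(\varepsilon_0).$$

The left side is nonpositive, while $h(t_m)\ge\beta-b>0$. For small $\varepsilon_0$ this is a contradiction. □

## 5. Optimality of Newton's method

Fix integers $n\ge0$ and $l\ge1$. Consider an algorithm that knows $g$, $A$ and $F(0)$, and works in $n$ rounds. In each round it chooses at most $l$ points of the real domain and receives $F$ and the full matrix $F'$ at each of them. It then returns a point $\hat x$. Its choices may be arbitrary measurable functions of the information received and of independent randomness. Newton's method is such an algorithm with $l=1$: it evaluates at $x_1,\dots,x_n$ and returns $x_{n+1}$.

**Theorem 5.1.** *Let $\beta<b$. For every such algorithm,*

$$\frac{\|\hat x-x^*\|^2}{(r_1-t_{n+1})+\|\hat x-x_{n+1}\|^2}\simeq1. \tag{5.1}$$

*Thus the least possible limiting squared error is $r_1-t_{n+1}$, and an algorithm attains it if and only if $\|\hat x-x_{n+1}\|\to0$ in probability.*

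*Proof.* Let $V_k$ be the span of $x_1,\dots,x_k$ and the points chosen in the first $k$ rounds, with $V_0=\{0\}$. Let $P_k$ be the orthogonal projection onto $V_k$. Let $U_k\subset H$ be the closed span of all $\varphi(v)$ and $\varphi'(v)w$ with $v\in V_k$, $\|v\|^2<R$ and $w\in\mathbf R^N$. Let $\mathcal F_k$ be generated by the randomness of the algorithm and by $G|_{U_j}$, $j\le k$.

Then $\mathcal F_k$ contains everything the algorithm knows after $k$ rounds. Both $x_{k+1}$ and $V_{k+1}$ are $\mathcal F_k$-measurable. Consequently, given $\mathcal F_k$, the restriction of $G$ to $U_k^\perp$ has its original law.

We prove by induction on $k\le n$ that

$$\langle u,x^*-x_{k+1}\rangle\simeq0\quad\text{for every }\mathcal F_k\text{-measurable }u\text{ with }\|u\|\le1. \tag{5.2}$$

First,

$$P_kx^*\simeq x_k. \tag{5.3}$$

This is trivial for $k=0$. For $k\ge1$, apply (5.2) at stage $k-1$ to an orthonormal basis of $V_k$. This space has bounded dimension, is $\mathcal F_{k-1}$-measurable, and contains $x_k$.

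Put

$$\psi_k(x)=\varphi(x)-\varphi(P_kx)-\varphi'(P_kx)(x-P_kx).$$

By (1.2), $\psi_k(x)$ is orthogonal to $U_k$. By (5.3) and Lemma 1.1,

$$x^*=y+\Phi(x^*)\simeq y+\Phi(x_k)+\Phi'(x_k)(x^*-x_k)+G\psi_k(x^*).$$

Subtracting (4.7), we obtain

$$f'(x_k)(x^*-x_{k+1})\simeq G\psi_k(x^*). \tag{5.4}$$

Let $\tilde x\in\mathcal B$ be an output of a program, whp within $\eta$ of $x^*$. Given $\mathcal F_k$, the action of $G$ on $U_k$ is known. Projecting the queries onto $U_k^\perp$ therefore turns this program into a program for $G|_{U_k^\perp}$. Append the query $\psi_k(\tilde x)$, whose norm is bounded. Lemma 1.2, applied conditionally with $\sqrt\beta\,u$ in place of $y$, gives $\langle u,G\psi_k(\tilde x)\rangle\simeq0$.

By Lemma 1.1, whp $G\psi_k$ is Lipschitz on $\mathcal B$ with a fixed constant. Since $\eta$ is arbitrary, $\langle u,G\psi_k(x^*)\rangle\simeq0$. The matrix $f'(x_k)^{-1}$ is $\mathcal F_k$-measurable and whp bounded, so we may replace $u$ by $f'(x_k)^{-T}u$. Together with (5.4), this proves (5.2).

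Finally, take $k=n$ and let $u$ be the direction of $\hat x-x_{n+1}$. Expanding $\|(\hat x-x_{n+1})-(x^*-x_{n+1})\|^2$ and using (4.3) gives (5.1), since $r_1-t_{n+1}>0$. □

*Remark.* The limit does not depend on $l$. Thus neither memory, nor randomization, nor a bounded number of parallel evaluations improves the limiting error of Newton's method.

## 6. Systems of Kantorovich and Smale type

For a random quadratic system take $g(t)=L^2t^2/4$. Then $L$ is the root mean square of $\|A^{-1}F''(u,u)\|$ for a unit vector $u$, and $b=1/L^2$. Theorems 3.1 and 4.1, with the closed form of $t_n$ due to Gragg and Tapia [18] (see also [1, (4.6)]), give the following.

**Theorem 6.1.** *Let $g(t)=L^2t^2/4$ and $\lambda=L\|A^{-1}F(0)\|$. If $\lambda<1$, Newton's method converges whp, and*

$$\|x^*-x_n\|^2\simeq\frac{(1-\omega)\,\omega^{2^n-1}}{1-\omega^{2^n}}\;r_1,\qquad\omega=\frac{1-\sqrt{1-\lambda^2}}{1+\sqrt{1-\lambda^2}},\qquad r_1=\frac{2(1-\sqrt{1-\lambda^2})}{L^2}.$$

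*If $\lambda>1$, then whp there is no zero with $\|x\|\le\sqrt2/L$, and the Newton step at $x_m$ is unbounded in the sense of Theorem 4.1(iii).*

*Remark.* Kantorovich's criterion is $\|f''\|\,\|y\|\le\frac12$, with the operator norm. Here

$$\|f''\|\ge(1-o(1))\,L\max\{1,(N\|\Sigma\|/2)^{1/2}\}$$

in probability. To see this, evaluate $f''(u,u)$ at a fixed unit vector $u$, and also pair $f''(u,\cdot)$ with a top eigenvector of $\Sigma$. The true threshold therefore exceeds the certified one by a factor of at least $2$, and by an arbitrarily large factor for suitable $A$ when $\kappa$ is large.

For a system of Smale type take $c_k=\gamma^{2(k-1)}$ and put $\alpha=\gamma\|A^{-1}F(0)\|$. Then $h$ is the function of Wang and Han [4], [1, (5.2)], with $\gamma^2$ and $\alpha^2$ in place of $\gamma$ and $\alpha$. In particular, $b=(\sqrt2-1)^2/\gamma^2$. For $\alpha<\sqrt2-1$ put

$$\Delta=\sqrt{(1-\alpha^2)^2-4\alpha^2},\qquad\omega=\frac{1-\alpha^2-\Delta}{1-\alpha^2+\Delta},\qquad\eta=\frac{1+\alpha^2-\Delta}{1+\alpha^2+\Delta}. \tag{6.1}$$

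Using the closed form [1, (5.6)], we obtain the next result.

**Theorem 6.2.** *Let $c_k=\gamma^{2(k-1)}$. If $\alpha<\sqrt2-1$, Newton's method and the Euler series converge whp, and*

$$\|x^*-x_n\|^2\simeq\frac{(1-\eta)\,\omega^{2^n-1}}{1-\eta\,\omega^{2^n-1}}\cdot\frac{1+\alpha^2-\Delta}{4\gamma^2}.$$

*If $\alpha>\sqrt2-1$, then whp there is no zero with $\gamma^2\|x\|^2\le1-1/\sqrt2$.*

## 7. Applications to approximate zeros

Let $e_n$ denote one of $\|x^*-x_n\|$, $\|x_{n+1}-x_n\|$ and $\|A^{-1}F(x_n)\|$. Following [1, Definition 7.1], call $x_0$ an *approximate zero in the sense of $e_n$* if (0.1) is defined and

$$e_n\le2^{-2^{n-1}}e_{n-1}\qquad\text{for all }n\ge1. \tag{7.1}$$

With $\gamma$ defined by operator norms, the constant in the deterministic criterion is $(13-3\sqrt{17})/4=0.1576\ldots$; see [1, Theorem 7.2]. For random systems, with $\gamma$ defined by mean squares, there is again one constant for all three senses.

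**Theorem 7.1.** *Let $c_k=\gamma^{2(k-1)}$ and*

$$\alpha_0=\frac{\sqrt{41}-5}{4}=0.3507\ldots .$$

*If $\alpha<\alpha_0$, then whp $x_0$ is an approximate zero in all three senses. If $\alpha_0<\alpha<\sqrt2-1$, then whp Newton's method converges, but $x_0$ is an approximate zero in none of the three senses.*

*Proof.* By (6.1),

$$\Bigl(\frac{1-\omega}{1+\omega}\Bigr)^2=1-\Bigl(\frac{2\alpha}{1-\alpha^2}\Bigr)^2 .$$

So $\omega$ increases with $\alpha$ and equals $\frac14$ at $\alpha_0$. By Theorem 4.1, $e_n^2/e_{n-1}^2\simeq\rho_n$, where $\rho_n$ is the corresponding one of

$$\frac{r_1-t_n}{r_1-t_{n-1}},\qquad\frac{t_{n+1}-t_n}{t_n-t_{n-1}},\qquad\frac{h(t_n)}{h(t_{n-1})}.$$

The formulas in [1, Lemma 7.3] show that, in each case, $\rho_n\le\omega^{2^{n-1}}$ and $\rho_n/\omega^{2^{n-1}}\to1$.

If $\omega>\frac14$, then (7.1) whp fails for a sufficiently large fixed $n$.

If $\omega<\frac14$, then (7.1) whp holds for $n\le n_0$, for any fixed $n_0$. In the ball where (4.10) holds, the three measures of error are comparable. So whp $e_{n+1}\le Ce_n^2$ for all $n\ge n_0$, provided $n_0$ is large, with $C$ independent of $n_0$. The limit of $e_{n_0}^2$ is $O(\omega^{2^{n_0}})$, so we may also arrange that whp $Ce_{n_0}\le2^{-2^{n_0}}$. Induction gives $Ce_n\le2^{-2^n}$ for all $n\ge n_0$, which yields (7.1) for the remaining indices. □
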